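# NONCONVERGENCE TO UNSTABLE POINTS WHEN THE EXCITATION FADES

Claude

*Autonomous unpublished manuscript*

Consider a stochastic approximation in $\mathbf R^d$ with steps of order $n^{-\gamma}$, $0<\gamma\le1$, a $C^2$ mean field, and martingale noise whose conditional $L^3$ norm is $O(n^{-\gamma})$. Pemantle proved, for $\gamma>1/2$ and bounded noise, that linearly unstable equilibria are avoided if the noise is also at least of order $n^{-\gamma}$ in every direction. We lower this bound to $\varepsilon_nn^{-\gamma}$. A deterministic nonincreasing sequence $\varepsilon_n$ excludes convergence for all such fields and noises if and only if $\sum\varepsilon_nn^{-\gamma}\exp(-Cn^{-\gamma}\varepsilon_n^{-2})=\infty$ for every $C$. For $\gamma>2/3$ this says only that the lower bounds are not summable. For fields with a $\nu$-Hölder derivative, moment bounds of order $2+\nu$ and $\varepsilon_n=n^{-\beta}$, the exact condition is $\beta\le\min\{1-\gamma,\gamma\nu/2\}$.

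*Key words and phrases.* Stochastic approximation, unstable equilibrium, urn model, vanishing excitation, controlled martingale.

## 1. Introduction.

Many urn schemes and recursive algorithms have the form

$$v(n+1)=v(n)+a_nF(v(n))+\xi_n. \tag{1}$$

Here $F$ is a vector field, and the position $v(n)$ and the gain $a_n$ are measurable with respect to the past $\mathcal F_n$. The noise satisfies $\mathbf E_n\xi_n=0$, where $\mathbf E_n=\mathbf E(\,\cdot\mid\mathcal F_n)$. A zero $p$ of $F$ is *linearly unstable* if $DF(p)$ has an eigenvalue with positive real part. Exceptional orbits of the flow $\dot v=F(v)$ may converge to such a point, but one expects noise to knock the process off them.

Pemantle (1990) proved this for gains of order $n^{-\gamma}$ and noise bounded both above and below by multiples of $n^{-\gamma}$. The lower bound is called the *excitation*. Later authors relaxed most of his hypotheses. The theorems for general martingale noise that we know of still ask for excitation of the same order as the noise itself, at every step or within windows of bounded length. This excludes an algorithm whose added perturbation is gradually turned down while its sampling noise persists. It also excludes an urn in which random draws are guaranteed only at sparse times.

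This paper determines how fast the excitation may fade. Let it be $\varepsilon_nn^{-\gamma}$, with $\varepsilon_n$ deterministic and nonincreasing, and keep the upper bound at order $n^{-\gamma}$. For $C^2$ fields, nonconvergence is guaranteed exactly when

$$\sum_n\frac{\varepsilon_n}{n^\gamma}\exp\Big(-\frac{C}{n^{\gamma}\varepsilon_n^2}\Big)=\infty\qquad\text{for every }C>0. \tag{2}$$

In the urn case $\gamma=1$, excitation $1/(n\log n)$ is therefore enough, and $1/(n\log^2n)$ is not. Among powers of $n$, the smallest sufficient excitation is $1/n$ when $\gamma\ge2/3$ and $n^{-3\gamma/2}$ when $\gamma\le2/3$.

REMARK. Here is a heuristic reading of (2). In one unit of flow time the full noise can move the process a distance $n^{-\gamma/2}$, while the guaranteed noise moves it only $\varepsilon_nn^{-\gamma/2}$. Escape becomes likely when the distance from the center-stable manifold reaches the larger scale. A fair game started at the smaller scale gets there with probability about $\varepsilon_n$, which accounts for the first factor. In addition, noise tangent to a curved manifold creates a normal drift of order $n^{-\gamma}$. The exponential is the Gaussian cost of overcoming that drift. It matters only for $\gamma\le2/3$.

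The necessity of (2) is a worst-case statement. When (2) fails, some admissible noise produces convergence to a saddle, although a particular model may still avoid it. For fields whose derivative is only Hölder, we prove a sufficient series test and show that it gives the exact exponent. We do not claim that this series test is itself necessary.

Section 2 gives the statements and compares them with earlier work. Nonconvergence is proved in Sections 3 and 4, and the converses in Section 5.

## 2. Statement of the theorems, earlier results and examples.

Let $\Delta$ be a relatively open subset of an affine subspace of $\mathbf R^d$, with tangent space $T\Delta$. Let $F\colon\Delta\to T\Delta$, and let $v(n)\in\Delta$ obey (1). At a zero $p$ of $F$, put $T=DF(p)$ and split $T\Delta=U\oplus W$ into $T$-invariant subspaces. The eigenvalues on $W$ have positive real part, and those on $U$ have nonpositive real part. A map is of class $C^{1,\nu}$ if its derivative is Hölder with exponent $\nu$. In all series, terms with $\varepsilon_n=0$ are read as $0$.

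**THEOREM 1.** *Let $\gamma,\nu\in(0,1]$, let $\varepsilon_n\in[0,1]$ be constants, and let $F$ be $C^{1,\nu}$ on a neighborhood $\mathcal N$ of a zero $p$. Assume that*

(i) *$p$ is linearly unstable.*

*Let $\Theta$ be an open subset of the unit sphere of $T\Delta$ containing a vector $\theta_0$ orthogonal to $U$. Assume there are constants $c_1,c_2,c_3>0$ such that, for all $n$ beyond a deterministic index, almost surely on $\{v(n)\in\mathcal N\}$,*

(ii) $c_1n^{-\gamma}\le a_n\le c_2n^{-\gamma}$,

(iii) $\mathbf E_n(\xi_n\cdot\theta)^+\ge\varepsilon_nn^{-\gamma}$ *for every* $\theta\in\Theta$,

(iv) $\mathbf E_n|\xi_n|^{2+\nu}\le(c_3n^{-\gamma})^{2+\nu}$.

*Finally, assume either that $\varepsilon_n$ is nonincreasing and*

$$\sum_n\frac{\varepsilon_n}{n^\gamma}\exp\Big(-\frac{C}{n^{\gamma\nu}\varepsilon_n^2}\Big)=\infty\qquad\text{for every }C>0, \tag{3}$$

*or, with no monotonicity, that*

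$$\gamma(2+\nu)>2\quad\text{and}\quad\sum_n\varepsilon_nn^{-\gamma}=\infty. \tag{4}$$

*Then $p$ has a neighborhood $\mathcal N_0$ such that, almost surely, $v(n)\notin\mathcal N_0$ infinitely often. In particular, $\mathbf P(v(n)\to p)=0$.*

If the hypotheses hold at each point of a set, countably many of the neighborhoods $\mathcal N_0$ cover it. Hence, almost surely, no point of that set is the limit.

The next two theorems show that the conditions on $\varepsilon_n$ are the right ones. In both, the origin is a hyperbolic saddle in $\mathbf R^2$ and $a_n=n^{-\gamma}$.

**THEOREM 2.** *Let $\gamma\in(0,1]$, and let $\varepsilon_n\in[0,1]$ be a nonincreasing sequence for which (2) fails. Let*

$$F(x,y)=(-x,\ y-3x^2).$$

*Then there is a process (1) with $\mathbf P(v(n)\to0)>0$ such that, for some constant $c_3$ and all large $n$, $|\xi_n|\le c_3n^{-\gamma}$ and* (iii) *holds for every unit vector $\theta$.*

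**THEOREM 3.** *Let $\gamma,\nu\in(0,1)$, and let $\varepsilon_n=n^{-\beta}$ with $\beta>\gamma\nu/2$. Then the conclusion of Theorem 2 holds for the $C^{1,\nu}$ field*

$$F(x,y)=(-x,\ y-(2+\nu)|x|^{1+\nu}).$$

For given $\gamma,\nu\in(0,1]$, call $\{\varepsilon_n\}$ *sufficient* if (i)–(iv) imply $\mathbf P(v(n)\to p)=0$ for all $C^{1,\nu}$ fields and all processes (1).

**COROLLARY.** (a) *For $\nu=1$, a nonincreasing sequence is sufficient if and only if (2) holds. This remains true if only $C^2$ fields are admitted.*

(b) *For any $\nu\in(0,1]$ and $\beta\ge0$, the sequence $n^{-\beta}$ is sufficient if and only if $\beta\le\min\{1-\gamma,\gamma\nu/2\}$.*

PROOF. Part (a) combines Theorems 1 and 2. In (b), the stated inequality implies (3). If $\beta>1-\gamma$, or if $\nu=1$ and $\beta>\gamma/2$, then (2) fails and Theorem 2 applies. In the remaining case $\nu<1$ and $\gamma\nu/2<\beta\le1-\gamma$, so Theorem 3 applies. □

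To illustrate (a), let $\kappa\ge0$. For $\gamma<2/3$, the sequence $n^{-\gamma/2}(\log n)^{-\kappa}$ is sufficient exactly when $\kappa<1/2$. For $\gamma=2/3$, the same is true of $n^{-1/3}(\log\log n)^{-\kappa}$.

**Earlier results.** Our starting point is the following.

THEOREM [Pemantle (1990), Theorem 1]. *Let $F$ be $C^2$ and $\gamma\in(1/2,1]$. Assume* (i) *and* (ii)*, assume* (iii) *for all unit vectors with $\varepsilon_n$ a positive constant, and strengthen* (iv) *to $|\xi_n|\le c_3n^{-\gamma}$. Then $\mathbf P(v(n)\to p)=0$.*

This is contained in the case of Theorem 1 with $\nu=1$ and constant $\varepsilon_n$. The field in Theorem 2 belongs to the family that Pemantle uses to illustrate his construction.

Brandière and Duflo (1996) introduced moment conditions and required excitation only in the unstable component. Benaïm (1999) and Tarrès (2000) treated more general traps. Mertikopoulos, Hallak, Kavis and Cevher (2020) treated stochastic gradient descent near manifolds of saddles. The closest result is Theorem 2.2.4 of Raimond and Tarrès (2023), which also corrects the theorem of Brandière and Duflo. For our gains, it assumes that $n^\gamma\xi_n$ has a bounded conditional moment of order greater than 2, and that its unstable component has conditional variance bounded away from zero. When the noise along $U$ has full order, it also needs $\gamma\nu>1/2$. Their theorem allows general gains, remainder terms and a varying excited direction, so Theorem 1 does not contain it. In the present setting, however, all these results concern $\varepsilon_n$ of order one.

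Qiu, Ma, Milzarek and Zhang (2026) dispense with excitation by assuming a different structure. Their initial point has a density, and their updates are invertible maps, differentiable near the unstable points and driven by randomness independent of the initial point. Theorem 1 allows any initial point and any dependence of the noise on the past. Theorem 2 shows that in this generality excitation cannot be dropped.

**Examples.** Consider the perturbed gradient method

$$v(n+1)=v(n)-n^{-\gamma}\big(\nabla V(v(n))+M_n+\varepsilon_nG_n\big).$$

Let $V$ be $C^3$, and let the sampling error satisfy $\mathbf E_nM_n=0$ and $\mathbf E_n|M_n|^3\le C$. It may be degenerate. Let $G_n$ be a standard Gaussian vector independent of $(\mathcal F_n,M_n)$. Conditioning on $G_n$ and using Jensen's inequality gives (iii) with $\varepsilon_n/\sqrt{2\pi}$, and constant factors do not affect (3) or (4). Thus critical points where the Hessian has a negative eigenvalue are avoided with $\varepsilon_n=n^{-\min\{1-\gamma,\gamma/2\}}$ if $\gamma<1$, and with $\varepsilon_n=1/\log n$ if $\gamma=1$.

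Next take a multicolor version of the urn of Hill, Lane and Sudderth (1980), with fractional balls allowed. At time $n$, a unit mass is added whose composition has conditional mean $f(v(n))$. Here $v(n)$ is the vector of proportions and $f$ is $C^{1,\nu}$. At times in a fixed set $A$, the mass is one whole ball of a random color. At other times its law is unrestricted. This is (1) with $\gamma=1$ and $F(v)=f(v)-v$. Near an interior zero, (iii) holds with $\varepsilon_n=c\mathbf 1_A(n)$. By (4), interior linearly unstable points are avoided whenever $\sum_{n\in A}1/n=\infty$. For instance, it is enough to draw at random at prime times.

## 3. Proof of Theorem 1: The geometry.

We follow Pemantle's plan: find a coordinate transverse to the center-stable manifold, show that it becomes moderately large, and show that it may then keep growing. The errors must now be small compared with a fading excitation. To achieve this we smooth the manifold at the scale of the full noise. Section 4 uses only Proposition 2.

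Take $T\Delta=\mathbf R^d$ and $p=0$, and write

$$\alpha_n=n^{-\gamma},\qquad r_n=\alpha_n^{1/2},\qquad\delta_n=r_n^{1+\nu}.$$

The letters $c,C$ denote positive deterministic constants that may change from line to line. Subscripts $U,W$ denote components in $U\oplus W$. Choose an inner product on $W$, with norm $\|\cdot\|$, and a number $\lambda_0>0$ such that

$$\langle Tw,w\rangle\ge2\lambda_0\|w\|^2 ;$$

see Hirsch and Smale (1974). Put $\ell(w)=\theta_0\cdot w$, and scale the norm so that $|\ell(w)|\le\|w\|$.

We use the following standard result; see Hirsch, Pugh and Shub (1977) and Gallay (1993).

THEOREM (Center-stable manifold theorem). *If $F$ is $C^{1,\nu}$ near $0$, there is a $C^{1,\nu}$ map $g$ from a neighborhood of $0$ in $U$ to $W$ such that $g(0)=0$, $Dg(0)=0$ and, for small $u$,*

$$F_W(u+g(u))=Dg(u)F_U(u+g(u)). \tag{5}$$

The Hölder form is quoted less often, so we recall why it holds. After a cutoff, $F=T+G$ with $G$ globally $C^{1,\nu}$ and $\sup|DG|$ small. Then $g(u)=z_u(0)_W$, where $z_u$ solves

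$$z(t)=e^{tT}u+\int_0^te^{(t-s)T}G_U(z(s))\,ds-\int_t^\infty e^{(t-s)T}G_W(z(s))\,ds.$$

For a small fixed $\mu>0$, this equation and its linearizations are contractions in both norms $\sup_{t\ge0}e^{-\mu t}|z(t)|$ and $\sup_{t\ge0}e^{-2\mu t}|z(t)|$. In the first norm $z_u$ is Lipschitz in $u$. Hence $z_{u+k}-z_u$ solves the linearized equation up to a forcing term $O(|k|^{1+\nu}e^{2\mu t})$. The second norm then shows that $g(u+k)-g(u)$ is linear in $k$ up to a uniform error $O(|k|^{1+\nu})$, which is the $C^{1,\nu}$ property.

Multiply $g$ by a cutoff so that it is $C^{1,\nu}$ on all of $U$ with compact support. Identity (5) persists near $0$. Let $\chi$ be a smooth even probability density supported in the unit ball of $U$, and write $\phi_r(u)=\int\phi(u+ry)\chi(y)\,dy$. Linear terms integrate to zero, so

$$|\phi_r(u)-\phi(u)|\le Cr^{1+\nu} \tag{6}$$

when $\phi$ is $C^{1,\nu}$ on the ball of radius $r$ about $u$. Define

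$$h_r(v)=v_W-g_r(v_U).$$

If $U=\{0\}$, simply let $h_r(v)=v$.

**PROPOSITION 1.** *For $0<r\le1$, on all of $\mathbf R^d$,*

$$|Dh_r|\le C,\qquad|D^2h_r|\le Cr^{\nu-1},\qquad|\partial_rh_r|\le Cr^\nu. \tag{7}$$

*There is an open ball $\mathcal N_0$ about $0$, with closure in the interior of $\mathcal N$, such that for $v\in\mathcal N_0$ and small $r$,*

$$\|Dh_r(v)F(v)-Th_r(v)\|\le\lambda_0\|h_r(v)\|+Cr^{1+\nu}. \tag{8}$$

*For such $v$ and $r$, the functional $\xi\mapsto\ell(Dh_r(v)\xi)$ has the form $b\,\theta\cdot\xi$ with $b\ge1/2$ and $\theta\in\Theta$.*

PROOF. The first bound in (7) is clear. The other two follow from

$$D^2g_r(u)=-r^{-1}\int[Dg(u+ry)-Dg(u)]\otimes D\chi(y)\,dy,$$

$$\partial_rg_r(u)=\int[Dg(u+ry)-Dg(u)]\,y\,\chi(y)\,dy.$$

For (8), put $u=v_U$, $z(u)=u+g(u)$ and $w=v-z(u)\in W$. By (6), $w=h_r(v)+O(r^{1+\nu})$. Given $\eta>0$, for $\mathcal N_0$ small enough we have $|F(v)-F(z(u))-Tw|\le\eta|w|$. The map $Dh_r(v)$ is uniformly bounded and is the identity on $W$. Taking $\eta$ small, it remains to show that $Dh_r(v)F(z(u))=O(r^{1+\nu})$.

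This is a commutator estimate of a familiar kind; compare Constantin, E and Titi (1994). The maps $P=F_U\circ z$ and $Q=F_W\circ z$ are $C^{1,\nu}$ near $0$, and $Q=(Dg)P$ by (5). Hence

$$\begin{aligned}Dh_r(v)F(z(u))&=Q(u)-Dg_r(u)P(u)\\&=[Q(u)-Q_r(u)]+Dg(u)[P_r(u)-P(u)]\\&\quad+\int[Dg(u+ry)-Dg(u)][P(u+ry)-P(u)]\chi(y)\,dy.\end{aligned}$$

Each of the three terms is $O(r^{1+\nu})$.

Finally, since $\theta_0\perp U$, we have $\ell(Dh_r(v)\xi)=\theta_0\cdot\xi-\theta_0\cdot Dg_r(u)\xi_U$. The last assertion follows because $Dg_r(u)\to0$ as $(u,r)\to0$ and $\Theta$ is open. □

Set $H_n=h_{r_n}(v(n))$. This is bounded by a constant when $v(n)\in\mathcal N_0$.

**PROPOSITION 2.** *There is a $\lambda>0$ such that, for large $n$, on $\{v(n)\in\mathcal N_0\}$ we have $H_{n+1}=H_n+A_n+\zeta_n$, where $A_n$ is $\mathcal F_n$-measurable and*

$$\|A_n\|\le C\alpha_n\|H_n\|,\qquad\|H_n+A_n\|\ge(1+\lambda\alpha_n)\|H_n\|, \tag{9}$$

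$$\|\mathbf E_n\zeta_n\|\le C\alpha_n\delta_n,\qquad\mathbf E_n|\ell(\zeta_n)|\ge\varepsilon_n\alpha_n-C\alpha_n\delta_n, \tag{10}$$

$$\mathbf E_n\|\zeta_n\|^{2+\nu}\le C\alpha_n^{2+\nu}. \tag{11}$$

PROOF. Let $J=Dh_{r_n}(v(n))$. By (8), $JF(v(n))=TH_n+w+w'$, where $w,w'$ are $\mathcal F_n$-measurable, $\|w\|\le\lambda_0\|H_n\|$ and $\|w'\|\le C\delta_n$. Put $A_n=a_n(TH_n+w)$. Then $\langle H_n+A_n,H_n\rangle\ge(1+\lambda_0a_n)\|H_n\|^2$, and (9) follows with $\lambda=c_1\lambda_0$.

Since $r_n-r_{n+1}\le\alpha_nr_n$, Taylor's formula and (7) give

$$\|\zeta_n-J\xi_n\|\le C\alpha_n\delta_n+Cr_n^{\nu-1}|v(n+1)-v(n)|^2.$$

By (ii) and (iv), the right side has conditional mean at most $C\alpha_n\delta_n$. Also $\mathbf E_nJ\xi_n=0$, and

$$\mathbf E_n|\ell(J\xi_n)|=2b\,\mathbf E_n(\theta\cdot\xi_n)^+\ge\varepsilon_n\alpha_n.$$

Here (iii) applies to the $\mathcal F_n$-measurable vector $\theta$ by continuity in $\theta$. This proves (10). Finally, (7) gives $\|\zeta_n\|\le C(|\xi_n|+\alpha_n)$, which proves (11). □

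## 4. Proof of Theorem 1: The probability.

Pemantle shows that the process strays by following a second moment. That calculation registers $\varepsilon_n^2$, whereas we need $\varepsilon_n$. We follow a first moment instead, and estimate it over blocks of unit flow time.

Let

$$I_k=\{n:k\le\alpha_1+\dots+\alpha_{n-1}<k+1\}=[n_k,n_{k+1}).$$

For large $k$ we have $1/2\le\sum_{I_k}\alpha_n\le2$. Since $\alpha_n\ge1/n$, it follows that $n_{k+1}\le e^2n_k$. Thus the $\alpha_n$ are comparable over $I_k\cup I_{k+1}$, and $|I_k|\le C/\alpha_{n_k}$. Put

$$s_k=\sum_{n\in I_k}\varepsilon_n\alpha_n\le2,\qquad\Lambda_k=1+r_{n_k}^\nu/s_k,$$

and call $k$ *good* if $s_k\ge r_{n_k}^{\nu+1/4}$.

**LEMMA 1.** *For every $C>0$, $\ \sum_{k\text{ good}}s_k\exp(-C\Lambda_k^2)=\infty$.*

PROOF. An index that is not good contributes at most $2\exp(-Cr_{n_k}^{-1/2})$. These bounds are summable, so we may sum over all $k$.

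Suppose $\varepsilon_n$ is nonincreasing and (3) holds. For $n\in I_{k+1}$ we have $\varepsilon_n\le2s_k$ and $\alpha_n^\nu\ge cr_{n_k}^{2\nu}$. The terms of (3) in $I_{k+1}$, taken with constant $C'$, therefore total at most $4s_k\exp(-cC'(\Lambda_k-1)^2)$. Since $C'$ is arbitrary and $\Lambda_k^2\le2+2(\Lambda_k-1)^2$, the claim follows.

Under (4), $\sum s_k=\infty$, while $\sum_kr_{n_k}^\nu\le C\sum_n\alpha_n^{1+\nu/2}<\infty$. Hence the $s_k$ with $\Lambda_k\le2$ already have infinite sum. □

The main lemma says that $H_n$ reaches the scale of the full noise.

**LEMMA 2.** *For $K\ge1$ and large $N$, the time*

$$\tau=\inf\{n\ge N:v(n)\notin\mathcal N_0\text{ or }\|H_n\|>Kr_n\}$$

*is almost surely finite.*

PROOF. We work on $\{\tau>N\}$.

*Step 1: Truncating the last jump.* Let $\hat H_n=H_n$ for $N\le n<\tau$. Let $\hat H_\tau$ be the point nearest to $H_\tau$ in the ball $\{\|w\|\le2Kr_{\tau-1}\}$. On $\{\tau>n\}$ we have $\|H_n+A_n\|\le\frac32Kr_n$, so

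$$\|\hat H_{n+1}-H_{n+1}\|\le(\|\zeta_n\|-r_n/2)^+\le\|\zeta_n\|^{2+\nu}(r_n/2)^{-1-\nu}.$$

By (11), the conditional mean of this is at most $Cr_n^{3+\nu}=C\alpha_n\delta_n$. Thus, on $\{\tau>n\}$,

$$\hat H_{n+1}=\hat H_n+A_n+\hat\zeta_n,$$

where $\hat\zeta_n$ satisfies both inequalities of (10) with some constant $c_4$.

*Step 2: A bounded submartingale.* Put $B=c_4/\lambda$ and

$$S_n=(\|\hat H_n\|-B\delta_n)^+/r_n,\qquad N\le n\le\tau.$$

Then $0\le S_n\le3K$. On $\{\tau>n\}$, (9) gives

$$\mathbf E_n\|\hat H_{n+1}\|\ge(1+\lambda\alpha_n)\|\hat H_n\|-\lambda B\alpha_n\delta_n.$$

Since $\delta_n$ and $r_n$ decrease, Jensen's inequality yields $\mathbf E_nS_{n+1}\ge(1+\lambda\alpha_n)S_n$. So $S_{n\wedge\tau}$ is a submartingale, and

$$\sum_{n\ge N}\alpha_n\mathbf E(S_n;\tau>n)\le3K/\lambda. \tag{12}$$

*Step 3: The effect of one block.* We claim that for large good $k$, on $\{\tau>n_k\}$,

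$$\mathbf E_{n_k}\big[S_{n_{k+1}\wedge\tau}+\mathbf 1_{\{\tau\le n_{k+1}\}}\big]\ge cs_k\exp(-C\Lambda_k^2). \tag{13}$$

Abbreviate $r=r_{n_k}$, $s=s_k$ and $\Lambda=\Lambda_k$. Goodness gives $s\ge r^{5/4}$ and $\Lambda\le2r^{-1/4}$. For a constant $M\ge1$ to be chosen, put

$$L=(B+1)\Lambda sr=(B+1)(sr+r^{1+\nu}),\qquad\omega=\frac{M\Lambda}{sr}.$$

Then $\omega L=(B+1)M\Lambda^2$. Until $M$ is fixed, the constants $c,C$ do not depend on it, although the threshold for "large $k$" may.

Let $\sigma$ be the first $n\ge n_k$ at which $n=n_{k+1}$, or $n=\tau$, or $\|\hat H_n\|>L$. Write $Z_n=\ell(\hat H_n)$ and $X_n=Z_{n+1}-Z_n$. For $n_k\le n<\sigma$ we have $|Z_n|\le L$ and $\delta_n\le L$. By (9) and Step 1,

$$|\mathbf E_nX_n|\le C\alpha_nL,\qquad\mathbf E_n|X_n|\ge x_n:=\alpha_n(\varepsilon_n-CL)^+.$$

The numbers $x_n$ are deterministic and at most $r^2$. Since $L/s\le Cr^{3/4}$, their sum over $I_k$ is at least $s/2$ for large $k$.

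Let $f$ be the convex $C^1$ function that equals $\cosh\omega z$ for $|z|\le L+1/\omega$ and is affine on each remaining half-line. Let $\psi(t)=t^2/2$ on $[0,1]$ and $\psi(t)=t-1/2$ on $[1,\infty)$. If $|z|\le L$, then $|f'(z)|\le\omega f(z)$, and $f''\ge\omega^2f(z)/3$ within distance $1/\omega$ of $z$. Therefore, for every real $x$,

$$f(z+x)\ge f(z)+f'(z)x+\tfrac13f(z)\psi(\omega|x|).$$

Put $u_n=\frac16\min\{\omega x_n,1\}^2$. As $\psi$ is convex and increasing, on $\{n<\sigma\}$ we get

$$\mathbf E_nf(Z_{n+1})\ge f(Z_n)(1+u_n-C\alpha_n\omega L)\ge f(Z_n)\exp\big(\tfrac12u_n-2C\alpha_n\omega L\big). \tag{14}$$

The last step holds for large $k$ because $\alpha_n\omega L\le CMr^{3/2}$.

Next we show that, for large $k$,

$$\sum_{n\in I_k}u_n\ge cM^2\Lambda^2. \tag{15}$$

Suppose first that the indices with $\omega x_n\le1$ contribute at least $s/4$ to $\sum x_n$. Then Cauchy–Schwarz gives

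$$\sum u_n\ge\frac{\omega^2(s/4)^2}{6|I_k|}\ge cM^2\Lambda^2.$$

Otherwise, at least $s/(4r^2)\ge r^{-3/4}/4$ indices have $u_n=1/6$. Since $M^2\Lambda^2\le4M^2r^{-1/2}$, (15) holds in this case too.

Let $w_n$ be the product of the exponential factors in (14) over the indices $n_k,\dots,n-1$. Then

$$w_n\ge\exp(-CM\Lambda^2)\quad(n_k\le n\le n_{k+1}),\qquad w_{n_{k+1}}\ge\exp\big((cM^2-CM)\Lambda^2\big).$$

Fix $M$, independently of $k$, so large that $w_{n_{k+1}}\ge2e^{\omega L}$. By (14) and optional stopping,

$$1\le f(Z_{n_k})\le\mathbf E_{n_k}[f(Z_\sigma)/w_\sigma].$$

If $\|\hat H_\sigma\|>L$, then $\|\hat H_\sigma\|\le(B+1)rS_\sigma$, because $L\ge(B+1)\delta_\sigma$. As $\omega L\ge1$, in that case

$$f(Z_\sigma)\le e^{\omega L+1}(1+\omega\|\hat H_\sigma\|)\le2(B+1)e^{\omega L+1}\omega rS_\sigma.$$

If $\|\hat H_\sigma\|\le L$, then $f(Z_\sigma)\le e^{\omega L}$. In that case either $\sigma=n_{k+1}$, so that $f(Z_\sigma)/w_\sigma\le1/2$, or $\sigma=\tau\le n_{k+1}$. Using $\omega r=M\Lambda/s$ and $s\le2$, we obtain

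$$\tfrac12\le Cs^{-1}e^{C\Lambda^2}\,\mathbf E_{n_k}\big[S_\sigma+\mathbf 1_{\{\tau\le n_{k+1}\}}\big].$$

Since $\sigma\le n_{k+1}\wedge\tau$ and $S_{n\wedge\tau}$ is a submartingale, (13) follows.

*Step 4: Summing over blocks.* Let $k$ be large and good, and let $n\in I_{k+1}$. Integrate (13) over $\{\tau>n_k\}$ and use the submartingale property up to time $n$. This gives

$$cs_ke^{-C\Lambda_k^2}\,\mathbf P(\tau=\infty)\le\mathbf E(S_n;\tau>n)+4K\,\mathbf P(n_k<\tau\le n_{k+2}).$$

Multiply by $\alpha_n$, and sum over $n\in I_{k+1}$ and over such $k$. The right side has a finite sum by (12). Lemma 1 now forces $\mathbf P(\tau=\infty)=0$. □

Once this scale is reached, excitation is no longer needed.

**LEMMA 3.** *There is a $K\ge1$ such that, for large $n$, on $\{v(n)\in\mathcal N_0,\ \|H_n\|>Kr_n\}$,*

$$\mathbf P\big(v(m)\notin\mathcal N_0\text{ for some }m>n\mid\mathcal F_n\big)\ge1/2.$$

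PROOF. Let $\tau'$ be the first exit time from $\mathcal N_0$ after $n$. For $n\le j<\tau'$, let $X_j$ be the component of $\zeta_j$ along the unit vector in the direction of $H_j+A_j$. Use a fixed unit vector if $H_j+A_j=0$, and put $X_j=0$ for $j\ge\tau'$. By (9), $\|H_{j+1}\|\ge(1+\lambda\alpha_j)\|H_j\|+X_j$ for $j<\tau'$. With $\Pi_m=\prod_{j=n}^{m-1}(1+\lambda\alpha_j)$, this gives

$$\frac{\|H_m\|}{\Pi_m}\ge\|H_n\|+\sum_{j=n}^{m-1}\frac{X_j}{\Pi_{j+1}},\qquad n\le m\le\tau'. \tag{16}$$

By (10) and (11), $|\mathbf E_jX_j|\le C\alpha_jr_n$ and $\mathbf E_jX_j^2\le C\alpha_jr_n^2$. Telescoping shows that $\sum_{j\ge n}\alpha_j/\Pi_{j+1}\le1/\lambda$. Doob's inequality, applied to the martingale part of the sum, then gives

$$\mathbf E_n\sup_m\Big|\sum_{j=n}^{m-1}X_j/\Pi_{j+1}\Big|\le c_5r_n.$$

Take $K=\max\{1,4c_5\}$. With conditional probability at least $1/2$, the supremum is at most $Kr_n/2$. On that event, (16) gives $\|H_m\|\ge\Pi_mKr_n/2$ up to time $\tau'$. Since $\Pi_m\to\infty$ and $H_m$ is bounded before $\tau'$, we must have $\tau'<\infty$ there. □

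To finish the proof of Theorem 1, let $\mathcal E_N$ be the event that $v(n)\in\mathcal N_0$ for all $n\ge N$. Take $K$ from Lemma 3. Applying Lemma 2 from every large starting time shows that, almost surely on $\mathcal E_N$, $\|H_n\|>Kr_n$ infinitely often. At all large such times, $\mathbf P(\mathcal E_N\mid\mathcal F_n)\le1/2$ by Lemma 3. By Lévy's zero–one law, this conditional probability tends to $1$ almost surely on $\mathcal E_N$. Hence $\mathbf P(\mathcal E_N)=0$ for every $N$. □

## 5. Proof of Theorems 2 and 3: The constructions.

Two devices are used. The first is to make the transverse noise small near the manifold and large farther away. This way of localizing a martingale appears in Gurel-Gurevich, Peres and Zeitouni (2013); see also McNamara (1985). The second is to vary the tangential noise, which curvature converts into a transverse drift.

Let $J_n,J_n'$ be independent fair signs, revealed at time $n+1$. In both constructions $v(n)=(x_n,y_n)$ and

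$$\xi_n=\alpha_n\big[\kappa_nJ_n\,(1,s_n)+\mu_nJ_n'\,(0,1)\big], \tag{17}$$

where $\kappa_n,\mu_n\ge0$ and $s_n\in[-2,2]$ are $\mathcal F_n$-measurable. Every unit vector $\theta$ satisfies $\max\{|\theta_1+s_n\theta_2|,|\theta_2|\}\ge1/4$. Therefore

$$\mathbf E_n(\xi_n\cdot\theta)^+=\tfrac12\alpha_n\max\{\kappa_n|\theta_1+s_n\theta_2|,\ \mu_n|\theta_2|\}\ge\tfrac18\alpha_n\min\{\kappa_n,\mu_n\}.$$

So the noise is admissible if $\kappa_n$ and $\mu_n$ are bounded and at least $8\varepsilon_n$.

Each construction starts at a large time $N$ from a point of the $y$-axis. That point can be reached by running without noise from a suitable initial point on the axis. The rules are followed until a stopping time $\tau$, and from then on we use $\kappa_n=\mu_n=1$ and $s_n=0$. For all $n\ge N$,

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\kappa_nJ_n.$$

**LEMMA 4.** *Let $\beta\ge0$, with $\beta=0$ if $\gamma=1$. Suppose $z_N=0$ and $z_{n+1}=(1-\alpha_n)z_n+\alpha_nk_nJ_n$, where $k_n$ is $\mathcal F_n$-measurable and $|k_n|\le\bar kn^{-\beta}$ for a fixed $\bar k$. Then for each $\eta>0$,*

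$$\mathbf P\big(|z_n|\le n^{-\beta}\alpha_n^{1/2-\eta}\text{ for all }n\ge N\big)\to1\qquad\text{as }N\to\infty.$$

PROOF. The variable $z_n$ is a sum of martingale differences whose squared bounds total $\bar k^2V_n$, where $V_N=0$ and $V_{n+1}=(1-\alpha_n)^2V_n+\alpha_n^2n^{-2\beta}$. For large $n$,

$$(1-\alpha_n)^2+\alpha_n/2\le1-(\gamma+2\beta)/n\le(1+1/n)^{-\gamma-2\beta}.$$

Induction gives $V_n\le2\alpha_nn^{-2\beta}$. By the Azuma–Hoeffding inequality, the bound on $z_n$ fails at time $n$ with probability at most $2\exp(-\alpha_n^{-2\eta}/(4\bar k^2))$. These probabilities are summable. □

PROOF OF THEOREM 2. Since (2) fails, $\varepsilon_n\to0$. Let $e_n$ be the least integer power of $2$ that is at least $\max\{16\varepsilon_n,r_n^{3/2}\}$. For a large enough constant $R\ge1$,

$$\sum_n\pi_n<\infty,\qquad\text{where }\pi_n=\alpha_ne_n\exp\big(-R^2\alpha_n/(2e_n^2)\big).$$

Indeed, $\pi_n$ increases with $e_n$, and the series converges when $e_n$ is replaced by either $32\varepsilon_n$ or $2r_n^{3/2}$. Let $L_n$ be the least integer power of $2$ that is at least $\max\{e_n,Rr_n\}$. Both $e_n$ and $L_n$ decrease to $0$. Either $L_n=e_n\ge Rr_n$, or $e_n<L_n<2Rr_n$. We omit the index $n$ when no confusion can arise.

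*The controlled coordinate.* Put $Q=16R+2$ and

$$Y_n=(y_n-x_n^2-Q\alpha_n)/r_n.$$

Start with $x_N=Y_N=0$, and let $\tau$ be the first time that $|x_n|>1$ or $|Y_n|>1/8$. Before $\tau$, take $s_n=2(1-\alpha_n)x_n$. Substitution in (1) gives the exact identity

$$y_{n+1}-x_{n+1}^2=(1+\alpha)(y_n-x_n^2)-\alpha^2(x_n^2+\kappa^2)+\alpha\mu J_n'.$$

With $q=r_n/r_{n+1}\in[1,1+\alpha/2]$, this becomes

$$Y_{n+1}=q\big[(1+\alpha)Y_n+\alpha rb+r\mu J_n'\big],\qquad b=Q+Q\frac{\alpha_n-\alpha_{n+1}}{\alpha_n^2}-x_n^2-\kappa^2.$$

The fraction lies in $[0,1]$. Hence every $b$ with $|b|\le Q-2$ is obtained from some $\kappa^2\in[1,3Q]$.

Let $m^\circ=q(1+\alpha)Y_n$, so that $|Y_n|\le|m^\circ|\le(1+2\alpha)|Y_n|$. We can thus arrange

$$Y_{n+1}=m+tJ_n'$$

for any $m$ within $16R\alpha r$ of $m^\circ$, and for $t=r$ or $t=re_n$. Both choices of $t$ have $8\varepsilon_n\le e_n/2\le\mu\le1$, so the noise is admissible. Use the following rules.

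- (A) If $|Y_n|\ge3L$, take $m=m^\circ$ and $t=r$.
- (B) If $|Y_n|<3L$ and $L=e_n$, take $m=m^\circ$ and $t=re_n$.
- (C) If $|Y_n|<3L$ and $L>e_n$, take $m=\operatorname{sgn}(Y_n)(|Y_n|-2\alpha L)^+$ and $t=re_n$.

Rule (C) is allowed because $|m-m^\circ|\le8\alpha L<16R\alpha r$. For large $N$, all three rules give $|Y_{n+1}|\le1/4$.

*A Liapounov function.* Let $\omega=L/e_n^2$, so that $\omega L\ge1$. Define the even $C^1$ function $\varphi=\varphi_n$ on $[-1/4,1/4]$ by

$$\varphi(z)=\frac{\cosh\omega z}{\omega\sinh\omega L}\quad(0\le z\le L),\qquad\varphi(z)=\varphi(L)+(z-L)-2(z-L)^3\quad(z\ge L).$$

It is positive, $0\le\varphi'\le1$ on $[0,1/4]$, and $\varphi'\ge1/2$ on $[L,1/4]$. Since $\varphi(L)\le2/\omega\le2L$,

$$\big|\varphi_n(z)-(|z|-2|z|^3)\big|\le2L_n. \tag{18}$$

We claim that on $\{\tau>n\}$,

$$\mathbf E_n\varphi_n(Y_{n+1})\le\varphi_n(Y_n)+12\pi_n. \tag{19}$$

Under (A), $t\le L$, so both points $|m|\pm t$ exceed $L$. Thus

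$$\mathbf E_n\varphi(Y_{n+1})=\varphi(m)-6\alpha(|m|-L)\le\varphi(Y_n)+2\alpha|Y_n|-4\alpha|Y_n|\le\varphi(Y_n).$$

Under (B), $\varphi''\le2/e_n$ and $\varphi(m)\le\varphi(Y_n)+6\alpha e_n$. The mean increase is therefore at most $7\alpha e_n$. This is at most $12\pi_n$ because $e_n\ge Rr$.

Under (C), put

$$w=\frac{\sinh(\omega\min\{|m|,L\})}{\sinh\omega L}.$$

Then $\varphi'\ge w/2$ on $[|m|,1/4]$. Either $|Y_n|-|m|=2\alpha L$, or $m=w=0$. In both cases

$$\varphi(m)\le\varphi(Y_n)-\alpha Lw.$$

Also $\omega t=Lr/e_n\le2Rr^{1/2}$, so $\exp(\omega t)\le2$ for large $N$. Recall that $\varphi''\le0$ outside $[-L,L]$ and that $\cosh a\le\sinh a+1$ for $a\ge0$. It follows that

$$\varphi''\le2\omega\,(w+1/\sinh\omega L)\qquad\text{almost everywhere on }[m-t,m+t].$$

Since $t^2\omega=\alpha L$, the terms in $w$ cancel, leaving

$$\mathbf E_n\varphi(Y_{n+1})-\varphi(Y_n)\le\frac{\alpha L}{\sinh(L^2/e_n^2)}\le2\alpha e_n\exp\Big(-\frac{L^2}{2e_n^2}\Big)\le2\pi_n.$$

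Here we used $a/\sinh(a^2)\le2\exp(-a^2/2)$ for $a\ge1$, and $L\ge Rr$. This proves (19).

*Conclusion.* The functions $\varphi_n$ and $\varphi_{n+1}$ agree unless $L_n$ or $e_n$ changes, and then they differ by at most $4L_n$, by (18). Each change at least halves the quantity concerned, and $L_n\le2Re_n^{2/3}$. Hence

$$\sum_{n\ge N}\sup|\varphi_{n+1}-\varphi_n|\le CRe_N^{2/3}.$$

Together with (19), this gives

$$\mathbf E\varphi_{n\wedge\tau}(Y_{n\wedge\tau})\le2L_N+CRe_N^{2/3}+12\sum_{j\ge N}\pi_j.$$

The right side tends to $0$ as $N\to\infty$. If $|Y_\tau|>1/8$ and $N$ is large, then $\varphi_\tau(Y_\tau)\ge1/10$ by (18). So the probability of stopping in this way tends to $0$. By Lemma 4, with probability tending to $1$ we also have $|x_n|\le\alpha_n^{1/4}$ for all $n\ge N$. Outside these two exceptional events, $\tau=\infty$, $x_n\to0$ and $y_n=x_n^2+Q\alpha_n+r_nY_n\to0$. □

PROOF OF THEOREM 3. Here the second device suffices. Write $\varepsilon_n=\alpha_n^b$, so that $b>\nu/2$. Choose $\eta>0$ with $2\eta<\min\{b-\nu/2,\,1-\nu\}$, and put

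$$\rho_n=\alpha_n^{1/2+\eta},\qquad Q_n=\alpha_n^{(1+\nu)/2+\eta},\qquad G(x,\rho)=(x^2+\rho^2)^{(1+\nu)/2},\qquad g_n=G(\cdot,\rho_n).$$

Concavity of $t^{(1+\nu)/2}$ and direct differentiation give

$$|G(x,\rho)-G(x,\rho')|\le|\rho^{1+\nu}-\rho'^{\,1+\nu}|,\qquad\nu\le\frac{g_n''(x)}{(x^2+\rho_n^2)^{(\nu-1)/2}}\le2. \tag{20}$$

Let $Z_n=y_n-g_n(x_n)-Q_n$. Start with $x_N=Z_N=0$, and let $\tau$ be the first time that $|x_n|>\alpha_n^{1/2-\eta}$ or $|Z_n|>Q_n/4$.

Before $\tau$, take $\mu_n=8\varepsilon_n$ and write $\hat x=(1-\alpha)x_n$. For $\kappa\in[8\varepsilon_n,1]$, set

$$s_n=\frac{g_{n+1}(\hat x+\alpha\kappa)-g_{n+1}(\hat x-\alpha\kappa)}{2\alpha\kappa},$$

$$B_n(\kappa)=\frac{g_{n+1}(\hat x+\alpha\kappa)+g_{n+1}(\hat x-\alpha\kappa)}2-g_{n+1}(\hat x).$$

Then $|s_n|\le2$ and

$$g_{n+1}(x_{n+1})=g_{n+1}(\hat x)+B_n(\kappa)+\alpha\kappa s_nJ_n.$$

By (20) and the homogeneity of $G$,

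$$|x_n|^{1+\nu}=g_n(x_n)+O(\rho_n^{1+\nu}),\qquad g_{n+1}(\hat x)=(1-\alpha)^{1+\nu}g_n(x_n)+O(\alpha\rho_n^{1+\nu}).$$

Each of $\alpha^2$, $\alpha\rho_n^{1+\nu}$ and $Q_n-Q_{n+1}$ is $o(\alpha Q_n)$, the last because $\gamma<1$. Substituting in (1) gives

$$Z_{n+1}=(1+\alpha)Z_n+\alpha Q_n(1+o(1))-B_n(\kappa)+8\alpha\varepsilon_nJ_n'. \tag{21}$$

The $o(1)$ term is $\mathcal F_n$-measurable, does not depend on $\kappa$, and is uniformly small on $\{\tau>n\}$.

The second part of (20) gives

$$\frac{B_n(8\varepsilon_n)}{\alpha Q_n}\le C\alpha^{2b-\eta(2-\nu)}\to0,\qquad\frac{B_n(1)}{\alpha Q_n}\ge c\,\alpha^{-\eta\nu}\to\infty.$$

The function $B_n$ is continuous and strictly increasing. The number $2\alpha Z_n+\alpha Q_n(1+o(1))$, with the same $o(1)$ as in (21), lies in $[\alpha Q_n/4,\,2\alpha Q_n]$. For large $N$, it therefore equals $B_n(\kappa_n)$ for a unique $\kappa_n\in[8\varepsilon_n,1]$. With this choice, (21) reads

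$$Z_{n+1}=(1-\alpha_n)Z_n+8\alpha_n\varepsilon_nJ_n'.$$

Up to and including time $\tau$, both $x_n$ and $Z_n$ now agree with recursions covered by Lemma 4. Our choice of $\eta$ makes $\varepsilon_n\alpha_n^{1/2-\eta}=o(Q_n)$. Hence $\mathbf P(\tau=\infty)\to1$ as $N\to\infty$. On that event $x_n\to0$ and $y_n=Z_n+g_n(x_n)+Q_n\to0$. □
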